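\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ii}{\mathrm{i}}

\title{On the convergence of the dropout expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits Schluter's theorem that the Taylor expansion of the dropout regulariser for logistic regression converges exactly when dropout moves the logit by less than $2\pi$. Both directions of that statement are false. We give a short proof of the correct equivalence: the expansion converges to the regulariser exactly when no mask moves the logit $a$ by more than $\sqrt{a^2+\pi^2}$. No formula for the Taylor coefficients is needed. The regulariser is the integral of a function whose residues are probabilities, so its poles cannot cancel, and a geometric sum finishes the argument. Schluter's conclusion that the expansion diverges in general follows, and the same proof covers whole datasets and softmax prediction layers.
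\end{abstract}

\section{Introduction}
Training a logistic regression model with dropout amounts, in expectation, to adding a regulariser $R$ to the loss. \citet{wager_etal2013} relate $R$ to an $L_2$ penalty by keeping the quadratic term of its Taylor expansion. \citet{schluter2019} asks whether the full expansion converges. Theorem~2 of that paper asserts that it converges to $R$ if and only if the noised and clean logits differ by less than $2\pi$. The argument expresses every derivative of the sigmoid through Stirling numbers, by induction, and then applies the root test with the asymptotics of the Bernoulli numbers.

That theorem cannot be proved as printed. We exhibit a divergent expansion in which every mask moves the logit by at most $4$, and a convergent one in which every mask moves it by $7$. We therefore prove the corrected theorem. It concerns the same series, adds no hypotheses, and is again a necessary and sufficient condition.

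\paragraph{Our main result.} Write $\bx$ for a feature vector, $\tx$ for its noised version and $\bb$ for the weights.
\begin{quote}
The Taylor expansion of the dropout regulariser converges to the regulariser if and only if
\[
|\tx\cdot\bb-\bx\cdot\bb|\le\sqrt{(\bx\cdot\bb)^2+\pi^2}
\qquad\text{for every dropout mask.}
\]
When this condition fails, the terms of the expansion are unbounded.
\end{quote}
The right-hand side is already known as the radius of convergence for one fixed displacement of the logit \citep{sao2026,wangdu2026}. Our contribution is a short, complete proof for the series averaged over masks, including the case of equality. We know of no earlier proof of this equivalence.

\paragraph{Organisation of this paper.} Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:context} discusses earlier work. Section~\ref{sec:order} writes the regulariser and all its approximations in terms of one function. Section~\ref{sec:main} proves the main result and derives the counterexamples and other consequences.

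\section{Preliminaries}\label{sec:prelim}
Let $A(z)=\log(1+e^z)$. The logistic loss of weights $\bb\in\mathbb{R}^d$ on an example $\bx\in\mathbb{R}^d$ with label $y\in\{0,1\}$ is $A(\bx\cdot\bb)-y\,\bx\cdot\bb$.

\paragraph{Noised feature vectors.} Fix a dropout probability $\delta\in(0,1)$. A \emph{mask} $\bxi$ has independent coordinates, each equal to $0$ with probability $\delta$ and to $(1-\delta)^{-1}$ otherwise. The noised example $\tx$ is the coordinatewise product of $\bx$ and $\bxi$. Put
\[
a:=\bx\cdot\bb,\qquad D:=\tx\cdot\bb-a,\qquad M:=\max_{\bxi}|D|,\qquad \rho:=\sqrt{a^2+\pi^2}.
\]
The displacement $D$ has mean zero and takes finitely many values. All expectations below are therefore finite sums.

\paragraph{Standard facts.} Besides the elementary properties of power series and simple poles, we use two textbook facts. A function holomorphic on a disc centred at $0$ is the sum of its Maclaurin series there, uniformly on compact subsets (Taylor's theorem). Two holomorphic functions on a connected open set that agree near one point agree everywhere (the identity theorem).

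\section{Noise regularisation for logistic regression}\label{sec:context}
Since $\E[D]=0$, dropout increases the expected loss by
\[
R(\bb):=\E[A(a+D)]-A(a),
\]
whatever the label. This observation is due to \citet{wager_etal2013}. Following the treatment of small additive noise by \citet{bishop95}, they replace $R$ by the case $k=2$ of
\begin{equation}\label{eq:series}
R_k(\bb):=\sum_{j=2}^k r_j,\qquad r_j:=A^{(j)}(a)\,\frac{\E[D^j]}{j!}.
\end{equation}
\citet{helmbold2015} point out that $D$ can be large, and show that $R$ and $R_2$ can behave very differently. The limit of (\ref{eq:series}) is the subject of the theorem of \citet{schluter2019}.\footnote{We use the actual derivatives and moments, which define the Taylor expansion. In intermediate formulas, that paper shifts the index of the derivative by one and replaces $\E[D^j]$ by $a^j\delta^j/(1-\delta)^{j-1}$. Neither change rescues its theorem. For $\delta=\frac12$, $\bx=(1,1)$ and $\bb=(1,-1)$, we have $M=2$ and, by strict convexity, $R>0$. Yet either change makes every term zero, since $a=0$, $D$ is symmetric and $A(z)-z/2$ is even.}

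The closest work to ours is recent. In a study of step sizes, \citet[Section~4]{sao2026} locates the complex zeros of the partition function and obtains the radius $\rho$ for the Taylor series of $A$ at $a$, along with a description by zeros for softmax. \citet[Appendix~A.1]{wangdu2026} record the same radius for dropout, and remark that the expansion does not converge for masks that exceed it. The underlying use of zeros of partition functions goes back to \citet{yanglee1952}, and we rely on it too.

The radius for one mask leaves two questions about (\ref{eq:series}) open. First, an average of divergent series can converge, and cancellation between masks does occur: for $\delta=\frac12$ it removes every term of odd order. Second, a radius does not decide the case $M=\rho$. We handle both by differentiating once, which replaces logarithmic branch points by simple poles with positive residues. Subtracting poles to control a Taylor remainder is a classical device \citep[Chapter~IV]{flajolet2009}. Here it takes the place of a general boundary convergence theorem such as that of \citet{fatou1906}.

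\section{$k$-th order approximations as integrals}\label{sec:order}
Scale the noise by $t$ and differentiate:
\[
g(t):=\frac{d}{dt}\,\E[A(a+tD)]=\E\left[\frac{D}{1+e^{-a-tD}}\right].
\]
The last expression is meromorphic in $t\in\mathbb{C}$. By the chain rule, $g^{(j-1)}(0)=A^{(j)}(a)\,\E[D^j]$ for $j\ge1$, so the Maclaurin series of $g$ is $\sum_{j\ge2}j\,r_j\,t^{j-1}$. Writing $T_k$ for the operation of taking the Maclaurin polynomial of degree less than $k$, we get
\begin{equation}\label{eq:int}
R(\bb)=\int_0^1 g(t)\,dt,\qquad R_k(\bb)=\int_0^1 (T_kg)(t)\,dt.
\end{equation}

\begin{theorem}\label{th:poles}
The poles of $g$ are simple and non-real. There is a pole in the disc $|t|<1$ if and only if $M>\rho$.
\end{theorem}
\begin{proof}
The value $D=0$ contributes nothing to $g$. For a value $u\neq0$ of $D$, the denominator $1+e^{-a-tu}$ vanishes exactly at the non-real points
\[
w=\frac{m\pi\ii-a}{u},\qquad m\text{ an odd integer},
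\]
and its derivative there is $u$. So $u/(1+e^{-a-tu})$ has a simple pole with residue $1$ at each of them. Averaging, the residue of $g$ at such a point $w$ is $\Pr[e^{a+wD}=-1]>0$. These points are thus exactly the poles of $g$, and if there are any, their least modulus is $\rho/M$.
\end{proof}

\section{The convergence of the Taylor expansion}\label{sec:main}

\begin{theorem}\label{th:main}
$R_k(\bb)$ converges to $R(\bb)$ as $k\to\infty$ if and only if $M\le\rho$. If $M>\rho$, the terms $r_j$ are unbounded.
\end{theorem}
\begin{proof}
Suppose the $r_j$ are bounded, as they are whenever $R_k$ converges. Then $\sum_j j\,r_j\,t^{j-1}$ is holomorphic on $|t|<1$. By the identity theorem, it equals $g$ on that disc with the finitely many poles removed. Hence $g$ has no pole there, and $M\le\rho$ by Theorem~\ref{th:poles}.

Conversely, suppose $M\le\rho$. By Theorem~\ref{th:poles}, the finitely many poles $w$ of $g$ in $|t|\le1$ are simple, non-real and of modulus $1$. Subtracting them, if there are any, gives
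\[
g(t)=h(t)+\sum_w\frac{c_w}{t-w},
\]
where $c_w$ is the residue at $w$ and $h$ is holomorphic on a disc about $0$ of radius greater than $1$. For $0\le t\le1$, the finite geometric sum gives
\[
\left|\frac1{t-w}-T_k\frac1{t-w}\right|=\left|\frac{(t/w)^k}{t-w}\right|\le\frac{t^k}{|\operatorname{Im}w|}.
\]
By (\ref{eq:int}) and Taylor's theorem for $h$,
\[
|R(\bb)-R_k(\bb)|\le\max_{[0,1]}|h-T_kh|+\frac1{k+1}\sum_w\frac{|c_w|}{|\operatorname{Im}w|}\longrightarrow0.\qedhere
\]
\end{proof}

The main result is now proved. The rest of this section applies it.

\paragraph{The condition in terms of the weights.} Let $P$ be the sum of the positive products $x_\ell\beta_\ell$, let $-N$ be the sum of the negative ones, and let $\kappa:=\delta/(1-\delta)$. In $D=\sum_\ell(\xi_\ell-1)x_\ell\beta_\ell$, each factor $\xi_\ell-1$ can be chosen freely from $\{-1,\kappa\}$. So the extreme values of $D$ are $N+\kappa P$ and $-(P+\kappa N)$, and
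\begin{equation}\label{eq:M}
a=P-N,\qquad M=\max\{P+\kappa N,\;N+\kappa P\}.
\end{equation}
For $\delta=\frac12$ this gives $M^2-a^2=4PN$, and Theorem~\ref{th:main} takes the following form.

\begin{corollary}\label{cor:half}
For $\delta=\frac12$, the expansion converges to $R(\bb)$ if $PN\le\pi^2/4$, and diverges otherwise.
\end{corollary}

\paragraph{Counterexamples to the threshold $2\pi$.} Take $\delta=\frac12$ and $\bx=(1,1)$.
\begin{enumerate}
\item For $\bb=(3,-1)$, every mask has $|D|\le4<2\pi$. The expansion diverges, because $PN=3>\pi^2/4$.
\item For $\bb=(7,0)$, every mask has $|D|=7>2\pi$. The expansion converges to $R(\bb)$, because $PN=0$.
\end{enumerate}
Both directions of the printed theorem thus fail, whether its inequality is required for all masks, for some mask or on average, and no other constant can replace $2\pi$. Restricting to positively classified examples does not help, since $a>0$ in both cases. The printed proof loses the dependence on $a$ when it replaces $p=(1+e^{-a})^{-1}$ by $1$ inside the root test, although $p$ is fixed as the order grows.

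The first example also refutes the sufficient condition $|x_\ell\beta_\ell|<2\pi/d$ suggested by \citet{schluter2019}. By (\ref{eq:M}), a valid substitute is $|x_\ell\beta_\ell|\le\pi/(d\max\{1,\kappa\})$ for all $\ell$.

\paragraph{Large weights.} The conclusions drawn from the printed theorem were that the displacement is unbounded, that the expansion diverges in general, and that its quadratic term is unreliable. They hold in the following precise form. The growth of $R$ used here was shown by \citet[Section~3]{helmbold2015}; we include the short computation.

\begin{corollary}\label{cor:ray}
Let $\delta\in(0,1)$ and suppose the products $x_\ell\beta_\ell$ take both signs. Then $M>|a|$. For $s>0$, the weights $s\bb$ have maximal displacement $sM$, and their expansion diverges exactly when $s>\pi/\sqrt{M^2-a^2}$. As $s\to\infty$, the ratio $R_2(s\bb)/R(s\bb)$ tends to $0$ if $a\ne0$, and to $\infty$ if $a=0$.
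\end{corollary}
\begin{proof}
As $P,N>0$, (\ref{eq:M}) gives $M>\max\{P,N\}>|a|$. Scaling $\bb$ by $s$ scales both $a$ and $D$ by $s$, so the condition for divergence is $s^2M^2>s^2a^2+\pi^2$. Next, $A(sz)/s\to(z+|z|)/2$ for real $z$, whence
\[
R(s\bb)/s\longrightarrow\tfrac12\bigl(\E|a+D|-|a|\bigr).
\]
This limit is positive, because $a+D$ has mean $a$ and takes both of the values $P/(1-\delta)$ and $-N/(1-\delta)$. Finally, $R_2(s\bb)=\frac12s^2A''(sa)\,\E[D^2]$, where $0<A''(sa)\le e^{-s|a|}$ and $A''(0)=\frac14$.
\end{proof}

A small dropout probability need not restore convergence. For $\bx=(1,1)$ and $\bb=(4,-4)$, we have $M>4>\pi=\rho$ for every $\delta\in(0,1)$.

\paragraph{Datasets and softmax layers.} Consider $n$ examples and $q\ge2$ classes. Let $a_{ic}$ be the clean logit of class $c$ on example $i$, and let dropout on the inputs of the prediction layer displace it by $D_{ic}$. The masks may be shared between classes or drawn separately. In both cases the $D_{ic}$ have mean zero and take finitely many values. Put
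\[
Z_i(t):=\sum_{c=1}^q e^{a_{ic}+tD_{ic}},\qquad f(t):=\sum_{i=1}^n\E[\log Z_i(t)].
\]
The regulariser for the total cross-entropy loss is $f(1)-f(0)$, and its expansion has the terms $r_j=f^{(j)}(0)/j!$ for $j\ge2$.

\begin{corollary}\label{cor:softmax}
This expansion converges to the regulariser if no $Z_i$, under any mask, has a zero in the complex disc $|t|<1$. Otherwise its terms are unbounded.
\end{corollary}
\begin{proof}
Take $g=f'=\sum_i\E[Z_i'/Z_i]$. Then $g(0)=0$, so its Maclaurin series and (\ref{eq:int}) are as before. Under each mask, $Z_i$ is entire and positive on the real line, so its zeros are isolated and non-real. At a zero of multiplicity $m$, the function $Z_i'/Z_i$ has a simple pole with residue $m>0$. The poles of $g$ are therefore simple, non-real, and located exactly at these zeros. The proof of Theorem~\ref{th:main} applies with this statement in place of Theorem~\ref{th:poles}.
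\end{proof}

In particular, the expansion for a logistic regression dataset converges if and only if every example satisfies $M\le\rho$. Divergence also occurs for every number of classes. Take $\bx=(1,1)$, give the first class the weights $(s,-s)$, and give the other classes zero weights. One mask then has partition function $e^{ts/(1-\delta)}+q-1$. Its zero $(1-\delta)(\log(q-1)+\pi\ii)/s$ lies in the unit disc for large $s$.

\section{Concluding remarks}
The expansion of the dropout regulariser does diverge in general, as \citet{schluter2019} argued. The exact threshold is $\sqrt{(\bx\cdot\bb)^2+\pi^2}$, with equality allowed, and it follows from the signs of the residues of one function. Convergence of the whole series is a separate matter from the accuracy of one truncation. Corollary~\ref{cor:ray} shows that the quadratic term fails for large weights whose contributions have mixed signs, which is compatible with the good agreement that \citet{wager_etal2013} observe in their experiments.

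\end{document}
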